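# Joint Decontamination without Selection: How Many Language Models Can Share One Benchmark?

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair comparison of language models scores them on the same uncontaminated items. Recent work selects such items for $K$ models while controlling the global contamination rate. We study how many models this goal can support when detection errors are conditionally independent and training corpora overlap arbitrarily. We first show that selection can require $\exp(\Omega(K))$ candidates, even when half of them are clean for every model. We then propose Joint Inclusion–Exclusion Weighting (**JIEW**), which uses signed weights to recover the leaderboard on the jointly pure items from $\exp(O(K^{1/3}))$ candidates. It works with any detector whose AUC exceeds $1/2$ and calibrates on known members only. For every detector, we determine the optimal sample complexity for large $K$, up to absolute constants in the exponent. This also gives the complexity of population recovery over every binary-input channel. Finally, $O(\log K)$ candidates suffice for one shared benchmark on which contamination distorts no pairwise comparison by more than a fixed tolerance.

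## 1 Introduction

Large language models are trained on corpora that often contain the benchmarks used to rank them. Different models see different items, so a gap on a leaderboard may reflect exposure rather than ability. An auditor would like to score all models on the items that none of them has seen.

Training-data detectors offer noisy evidence about exposure (Carlini et al., 2022; Shi et al., 2024). Liu, Zeng and Wei (2026) combine this evidence across $K$ models. Their procedure, JECS, selects one subset and controls its global contamination rate (GCR) asymptotically, for fixed $K$. This guarantee leaves open whether anything will be selected, and whether the selected items give the right leaderboard. Both questions become pressing when there are many models, or when detectors are close to chance (Duan et al., 2024).

In this paper, we take the leaderboard itself as the target. We show that it can be recovered without identifying any clean item. Each candidate receives one signed weight, shared by all models. Pure items have equal expected weight, and contaminated items cancel in expectation up to a small error.

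The table gives the resulting worst-case limits. It fixes the accuracy, a lower bound on the fraction of pure items, and a detector with finite $\chi^2$-divergence, such as a Gaussian shift.

| Goal | Models supported by $n$ candidates | Result |
|---|---|---|
| Select a nonempty set with small GCR | $O(\log n)$ | Proposition 1 |
| Recover the jointly pure leaderboard | $\Theta(\log^3 n)$ | Theorems 4 and 5 |
| Score all models on one benchmark that is fair for every pair | at least $e^{\Omega(n)}$ | Theorem 7 |

Our contributions are as follows:

1. We prove an exponential barrier for every selection rule, and we overcome it with JIEW. The method needs neither non-member data nor calibration items shared between models.
2. We characterize the optimal sample complexity for every detector by one variational formula. The same smoothed inclusion–exclusion weights attain it in all cases.
3. We give a shared benchmark whose cost is logarithmic in $K$. With additional calibration data, we extend both upper bounds to unobserved item difficulty, which correlates the scores and may shift between calibration and test data.

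## 2 Preliminary

**Setup.** We audit $K$ models on $n$ i.i.d. candidates. A candidate has three attributes:

- a hidden membership vector $M\in\{0,1\}^K$, with $M^k=1$ if model $k$ was trained on it;
- observed outcomes $Y\in[0,1]^K$, such as the correctness of each answer;
- observed detection scores $T\in\mathbb R^K$.

The law of $(M,Y)$ is arbitrary. An item is *jointly pure* if $M=0$. We write $\pi=\mathbb P(M=0)$ and assume $\pi\ge\eta$ for a given $\eta>0$.

**Training data detection.** The *detector* for model $k$ is the pair $(P_0^k,P_1^k)$ of non-member and member score laws, with expectations $\mathbb E_0$ and $\mathbb E_1$. For each $k$, the auditor has $m$ i.i.d. calibration scores from $P_1^k$. These are independent of the candidates but may be dependent across models.

We fix maps $g_k:\mathbb R\to[0,1]$ with separation
$$\gamma_k=\mathbb E_1g_k-\mathbb E_0g_k\ge\gamma>0 .$$
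The auditor does not know $\gamma_k$. The normalized score $h_k=(g_k-\mathbb E_0g_k)/\gamma_k$ has mean $0$ on non-members and mean $1$ on members. Put
$$a=\max_k\mathbb E_0h_k^2,\qquad b=\max_k\mathbb E_1h_k^2 .$$
Then $a\le\gamma^{-2}$ and $1\le b\le\gamma^{-2}$.

**Conformal inference.** The default $g_k$ is the conformal $p$-value
$$g_k(t)=\frac{1+\#\{j:\widetilde T_j\le t\}}{m_0+1},$$
computed from $m_0$ additional member scores $\widetilde T_j$. For continuous scores, $(1+1/m_0)\gamma_k$ is an average of $m_0$ i.i.d. variables in $[-1,1]$ with mean $\mathrm{AUC}_k-1/2$. Suppose every $\mathrm{AUC}_k\ge1/2+4\gamma$. Hoeffding's inequality then gives $\min_k\gamma_k\ge\gamma$ with probability at least $1-Ke^{-2m_0\gamma^2}$. We condition on these additional scores throughout.

## 3 Joint Leaderboard Recovery

### 3.1 Problem formulation

Our target is the **jointly pure leaderboard**
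$$\mu_k=\mathbb E[Y^k\mid M=0],\qquad k=1,\dots,K .$$
A selection procedure with zero contamination and full power would estimate exactly these numbers. We use the following model.

**Assumption 1.** Given $(M,Y)$, the scores are independent and $T^k\sim P^k_{M^k}$.

The scores in the synthetic study of Liu et al. (2026) are generated in this way. The assumption is stronger than the marginal validity used in their theory, but we do not need their convexity or tail conditions. Appendix A.1 shows that marginal validity cannot identify the leaderboard. Theorem 8 relaxes the assumption.

**Selection fails for many models.** The GCR of a selected set $\mathcal S$ is
$$\mathrm{GCR}=\mathbb E\left[\frac{\#\{i\in\mathcal S:M_i\ne0\}}{1\vee|\mathcal S|}\right].$$

**Proposition 1 (Selection barrier).** *Suppose all models have the same detector, with $P_1\ll P_0$. There is $c>0$, depending only on the detector, such that the following holds. For each $K$, some law satisfying Assumption 1 with $\pi=1/2$ forces every rule with $\mathrm{GCR}\le\alpha$ to satisfy*
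$$\mathbb P(\mathcal S\ne\emptyset)\le3\alpha+ne^{-cK}.$$
*This holds even if the rule knows the law.*

*Proof.* Let half of the items be pure, and let each other item belong to one uniformly chosen model. Take $Y$ constant. The posterior odds that an item is contaminated are
$$O=\frac1K\sum_k\frac{dP_1}{dP_0}(T^k).$$
The scores have density $(1+O)/2$ relative to $P_0^{\otimes K}$. Hence
$$\mathbb P(O\le1/2)\le P_0^{\otimes K}(O\le1/2)\le e^{-cK},$$
by the Chernoff bound for nonnegative variables with mean one. Outside an event of probability $ne^{-cK}$, every candidate therefore has posterior contamination probability above $1/3$. Thus $\mathrm{GCR}\ge\frac13\{\mathbb P(\mathcal S\ne\emptyset)-ne^{-cK}\}$. ∎

No recalibration of the $p$-values can remove this barrier. We instead use weights $W_i$ that may be negative, and report
$$\widehat\mu_k=\frac{\sum_iW_iY_i^k}{\sum_iW_i}.\tag{1}$$

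### 3.2 A product baseline

Let $\bar g_k$ be the calibration mean of $g_k$, and set $G^k=\bar g_k-g_k(T^k)$.

**Lemma 2 (Exact cancellation).** *If $\bar g_k=\mathbb E_1g_k$ for all $k$, then*
$$\mathbb E\Big[\prod_kG^k\,\Big|\,M,Y\Big]=\mathbf 1\{M=0\}\prod_k\gamma_k .$$

*Proof.* The factors are conditionally independent, with means $\gamma_k(1-M^k)$. ∎

The unknown constant $\prod_k\gamma_k$ cancels in (1), so these weights are consistent. On a pure item, however, their second moment exceeds their squared mean by the factor $\prod_k(1+\mathbb E_0h_k^2)$. The cost is still exponential in $K$.

### 3.3 Joint Inclusion–Exclusion Weighting (JIEW)

Up to scale, the baseline weight is the inclusion–exclusion sum
$$\prod_k(1-h_k)=\sum_d(-1)^dS_d(h_1,\dots,h_K),$$
where $S_d$ is the $d$th elementary symmetric polynomial. Its variance comes from the terms of high degree. We damp those terms by Poisson smoothing, a device of Orlitsky, Suresh and Wu (2016). For $L>0$, define
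$$\Phi(x)=\sum_{d\ge0}(-1)^d\,\mathbb P\{\mathrm{Poisson}(L)\ge d+3\}\,S_d(x),\tag{2}$$
and put
$$\delta=8e^{-L/4},\qquad \Gamma=Lb+(KaL^2)^{1/3}.$$
The function $\Phi$ is symmetric, affine in each coordinate, and unchanged by appending zeros. Let $\phi(j)$ be its value on a binary vector with $j$ ones.

**Proposition 3 (Bias and variance).** *We have*
$$\sum_{j\ge0}\big|\phi(j)-\mathbf 1\{j=0\}\big|\le\delta .\tag{3}$$
*Fix $M\in\{0,1\}^K$, $a\ge0$ and $b\ge1$. Let $h^1,\dots,h^K$ be independent with $\mathbb Eh^k=M^k$. Suppose $\mathbb E(h^k)^2\le a$ when $M^k=0$, and $\mathbb E(h^k)^2\le b$ when $M^k=1$. Then*
$$\mathbb E\,\Phi(h)=\phi(|M|),\qquad \mathbb E\,\Phi(h)^2\le e^{3\Gamma}.$$

Unlike the product, $\Phi$ is sensitive to the unknown scales $\gamma_k$, which member data need not identify. JIEW replaces $\gamma_k$ by an estimate $c_k$ of the mean of $G^k$ on the items that are pure for the *earlier* models. That mean is
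$$\gamma_k\,\mathbb P(M^k=0\mid M^1=\dots=M^{k-1}=0).$$
An individual scale may therefore be wrong, but the ideal ratios $\gamma_k/c_k$ are all at least one and their product telescopes to $1/\pi$. The summable bound (3) prevents approximation errors from accumulating over the $K$ steps.

> **Algorithm 1: JIEW**
>
> 1. Split the candidates into $K+1$ batches of size $\lfloor n/(K+1)\rfloor$.
> 2. For $k=1,\dots,K$:
>    - On batch $k$, compute $W_i^{(k-1)}=\Phi(H_i^1,\dots,H_i^{k-1})$.
>    - On the same batch, compute $c_k=\sum_iW_i^{(k-1)}G_i^k\big/\sum_iW_i^{(k-1)}$.
>    - On all later batches, set $H_i^k=1-G_i^k/c_k$.
> 3. On the last batch, set $W_i=\Phi(H_i^1,\dots,H_i^K)$ and return (1).
>
> If a denominator vanishes, return zero.

Given the transformed scores, the algorithm takes $O(nK^2+mK)$ arithmetic operations.

**Theorem 4 (Recovery from member calibration).** *Let Assumption 1 hold and let $\varepsilon,\beta\in(0,1/2]$. Choose $L$ so that $\delta=\varepsilon\eta^4/512$. There is an absolute constant $C$ such that, if*
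$$m\ge\frac1\beta\Big(\frac K{\varepsilon\eta\gamma}\Big)^C,\qquad n\ge\frac1\beta\Big(\frac K{\varepsilon\eta\gamma}\Big)^Ce^{3\Gamma},$$
*then JIEW satisfies $\max_k|\widehat\mu_k-\mu_k|\le\varepsilon$ with probability at least $1-\beta$.*

For fixed $\varepsilon,\eta,\gamma,\beta$, JIEW thus needs $\exp(O(K^{1/3}))$ candidates and polynomially many calibration items. Proposition 3 and Theorem 4 are proved in Appendices A.2 and A.3.

## 4 Optimality and Scaling

### 4.1 Main results

Suppose all models have the same known detector, with $P_0\ne P_1$. Let $n^*(K,\varepsilon)$ be the least sample size that allows $\mu_1$ to be estimated within $\varepsilon$ with probability $9/10$, under every law satisfying Assumption 1 with $\pi\ge1/2$. Put $\ell=\log(1/\varepsilon)$ and
$$\Lambda=\inf_{h:\ \mathbb E_0h=0,\ \mathbb E_1h=1}\Big\{\ell\,\mathbb E_1h^2+\big(K\ell^2\,\mathbb E_0h^2\big)^{1/3}\Big\}.\tag{4}$$

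**Theorem 5 (Sample complexity of every detector).** *There are absolute constants $c,C>0$ such that, for every detector, every $K$ and every $\varepsilon\le10^{-3}$,*
$$c\min\{\Lambda,\sqrt{K\ell}\}\le\log n^*(K,\varepsilon)\le C\Lambda .$$
*The upper bound is attained by (1) with weights $\Phi(h(T^1),\dots,h(T^K))$. The same bounds hold for estimating $\mathbb P(M=0)$ from the scores, over all laws of $M$. The scores may lie in any measurable space.*

For a fixed detector and accuracy, $\Lambda=O(K^{1/3})$. The two bounds therefore match for all sufficiently large $K$.

**Corollary 6.** *Fix the detector and $\varepsilon\le10^{-3}$, and let $K\to\infty$.*

1. *If $\chi^2(P_1\|P_0)<\infty$, then $\log n^*=\Theta(K^{1/3})$.*
2. *If the ROC curve is $\mathrm{TPR}=\mathrm{FPR}^\nu$ with $0<\nu<1/2$, then $\log n^*=\Theta(K^{\nu/(1+\nu)})$.*
3. *The sample size $n^*$ stays bounded if and only if some event has $P_0$-probability zero and positive $P_1$-probability.*

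In the first case, when the AUC exceeds $1/2$, JIEW with conformal $p$-values attains the optimal order of the exponent. Knowing the non-member law would not improve that order. The other two cases show that better scaling comes from the part of the ROC curve near zero false-positive rate. The proofs are in Appendix A.4.

### 4.2 Sensitivity analysis

**Impact of the number of models.** A fair comparison need not exclude every item that any model has seen. For $J\subseteq\{1,\dots,K\}$, define
$$\mathcal B_J=\{M^j=0\text{ for all }j\in J\},\qquad\mu_k(J)=\mathbb E[Y^k\mid\mathcal B_J].$$
The benchmark $\mathcal B_J$ contains every jointly pure item. We call it **$\varepsilon$-fair** if
$$\big|\mu_k(J)-\mu_k(J\cup\{k,l\})\big|\le\varepsilon\qquad\text{for all }k,l .$$
Thus, for any two models, deleting every item seen by either one moves each of their scores by at most $\varepsilon$.

**Theorem 7 (A fair benchmark for exponentially many models).** *Let Assumption 1 hold and let $\varepsilon,\beta\in(0,1/2]$. There is $C=C(\eta,\gamma)$ such that*
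$$n,m\ge\exp\!\big(C\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon)\big)\log(2K/\beta)$$
*suffices to find an $\varepsilon$-fair $\mathcal B_J$ and estimate every $\mu_k(J)$ within $\varepsilon$, with probability at least $1-\beta$. The running time is polynomial in $n,m,K$.*

*Conversely, fix a detector with $\chi^2(P_1\|P_0)<\infty$, and take $\eta=1/2$ and $\beta=1/10$. For small $\varepsilon$ and $K\ge1/\varepsilon$, this task requires $n\ge\exp(c\varepsilon^{-1/3})$, where $c>0$ depends on the detector.*

**Robustness to hidden difficulty and shift.** An easy item may look like a member to every model and also be answered correctly more often. The following assumption allows this.

**Assumption 2.** There are $K\ge2$ models, and each item has an unobserved type $Z\in\{1,\dots,Q\}$. The law of $(Z,M,Y)$ is arbitrary. For a given $\kappa>0$:

- Given $(Z,M,Y)$, the scores are independent with laws $P^k_{M^k,Z}$.
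- There are $m$ i.i.d. shared members and $m$ i.i.d. shared non-members, independent of the candidates and with the same conditional score laws. Each type has probability at least $\kappa$ in both calibration populations.
- For a given feature map with $\|f\|\le1$, let $F_j^k$ have columns $\int f\,dP^k_{j,z}$, $z=1,\dots,Q$. Each $[F_0^k\ F_1^k]$ has full column rank and smallest singular value at least $\kappa$.

The type proportions among the candidates may be unrelated to those in calibration.

**Theorem 8 (Hidden difficulty).** *Let Assumption 2 hold, let $\varepsilon,\beta\in(0,1/2]$, and put $\ell'=\log(1/(\varepsilon\eta))$. There is $C=C(Q,\kappa)$ such that*
$$m\ge\frac{CK^3}{\beta\varepsilon^2\eta^2},\qquad n\ge\frac K\beta\exp\!\big(C\ell'+CK^{1/3}\ell'^{\,2/3}\big)$$
*suffice to estimate every $\mu_k$ within $\varepsilon$, with probability at least $1-\beta$. The upper bound of Theorem 7 also holds, with a constant depending on $\eta,Q,\kappa$.*

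Theorems 7 and 8 are proved in Appendices A.5 and A.6.

## 5 Related Work

**Benchmark data contamination.** The joint problem, the GCR and calibration on known members come from Liu et al. (2026), who build on conformal testing (Bates et al., 2023). Wei et al. (2026) correct a model's accuracy using predictors calibrated on deliberately inserted items. Shihab et al. (2026) study information limits for detecting contamination. Our question is how the cost of evaluation on common pure items grows with the number of models.

**Population recovery.** Estimating $\mathbb P(M=0)$ through a known channel is the central task of population recovery (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy, Suresh and Wu (2017) and De, O'Donnell and Servedio (2017) determined its complexity for erasures and bit flips. The bit-flip exponent $K^{1/3}\ell^{2/3}$ is theirs. Flammia and O'Donnell (2021) treated the Z-channel, and O'Donnell and Sharma (2025) its composition with bit flips.

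Theorem 5 covers every binary-input channel with channel-independent constants, including those with the intermediate exponents of Corollary 6. It does not recover the exact erasure exponent of Polyanskiy et al. Lovett and Zhang (2017) study unknown noise for populations with small support, whereas Theorem 4 places no restriction on the support.

**Techniques.** Polyanskiy et al. already applied the smoothing of Orlitsky et al. to erasures. We show that it has the optimal order of exponent for all channels, and we add the sequential normalization. Our lower bound uses moment matching and Chebyshev polynomials (Lepski et al., 1999; Wu and Yang, 2019). The equations behind Theorem 8 are a proxy argument in the style of Miao et al. (2018). The iteration in Theorem 7 resembles multicalibration (Hébert-Johnson et al., 2018).

## 6 Conclusion

Recovering a decontaminated leaderboard is much cheaper than selecting decontaminated items. Selection can cost $\exp(\Omega(K))$ candidates. Signed weights reduce this to $\exp(O(K^{1/3}))$, and formula (4) gives the optimal order of the exponent for each detector. When fairness for every pair is enough, the cost is logarithmic in $K$.

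**Limitations.** The results are theoretical, and we have not run experiments. The constants and polynomial factors are large, especially for weak detectors. Raw perplexities are unlikely to satisfy Assumption 1, and Theorem 8 covers only finitely many hidden types. The method estimates performance on clean items. It does not list those items or estimate counterfactual performance on contaminated ones.

## A Theoretical analysis

### A.1 Assumptions and their justification

Neither independence requirement in Assumption 1 can simply be dropped. In both examples, each score is the membership bit flipped with probability $1/4$.

*Dependence on outcomes.* Let $K=1$, and let $T,Y$ be independent fair bits. With probability $1/2$, set $M=T$. Otherwise set $M=Y$ under one law and $M=1-Y$ under another. The observations and detectors agree, but $\mu_1$ is $1/4$ or $3/4$.

*Dependence across models.* Let $K=2$. Flip neither bit with probability $1/2$, and each single bit with probability $1/4$. The scores are uniform whether $M$ is uniform on $\{00,11\}$ or on $\{01,10\}$. Let half of the items follow one of these laws with outcome $1$, and let the others be pure with outcome $0$. The observations agree, but $\mu_1$ is $1/3$ or $0$.

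### A.2 Proof of Proposition 3

For $|s|>1$ we have $s^{-r}(s-1)^{-1}=\sum_{j\ge r}s^{-j-1}$. The inverse Laplace transform of $s^{-j-1}$ at $L$ is $L^j/j!$. Hence, for every $\sigma>1$,
$$\Phi(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}\prod_k\Big(1-\frac{x_k}s\Big)\frac{e^{L(s-1)}}{s^3(s-1)}\,ds .\tag{5}$$
In this subsection only, $\pi$ is the usual constant.

*Bias.* Let $x$ be binary with $j$ ones, and move the contour to $\operatorname{Re}s=3/4$. The integrand is $O(|s|^{-4})$ at infinity in the strip. Its residue at $s=1$ is $\mathbf 1\{j=0\}$. On the new line,
$$|1-1/s|^2=1-\frac1{2|s|^2},\qquad\text{so}\qquad\sum_{j\ge0}|1-1/s|^j\le4|s|^2 .$$
Since $|s|\ge|s-1|$ there, the left side of (3) is at most
$$\frac{4e^{-L/4}}{2\pi}\int_{\mathbb R}\frac{dt}{1/16+t^2}=8e^{-L/4}.$$

*Moments.* The formula for the mean follows because the $h^k$ are independent and $\Phi$ is affine in each coordinate. For the second moment, take $\sigma=1+b+(Ka/L)^{1/3}\ge2$. On that line,
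$$\mathbb E|1-h^k/s|^2=1+\frac{\mathbb E(h^k)^2-2\sigma M^k}{|s|^2}\le1+\frac a{\sigma^2}.$$
Also $\frac1{2\pi}\int|s|^{-3}|s-1|^{-1}|ds|\le1$. Minkowski's inequality in (5) gives
$$\mathbb E\,\Phi(h)^2\le\exp\{Ka/\sigma^2+2L(\sigma-1)\}\le e^{3\Gamma}.\qquad∎$$

### A.3 Proof of Theorem 4

We first control errors in location and scale.

**Lemma 9.** *Fix $M$ and $0\le k\le K$, and let $h^1,\dots,h^k$ be as in Proposition 3. For real constants $r_j,t_j$, put $H^j=r_jh^j+1-r_j-t_j$. Let*
$$\zeta=\sum_{j\le k}|t_j|,\qquad V\ge\prod_{j\le k}\big(|r_j|+|1-r_j|+2|t_j|\big).$$
*For $0\le j\le k$, define $W^{(j)}=\Phi(H^1,\dots,H^j)$, $R_j=r_1\cdots r_j$ and*
$$\Delta_j=\mathbb EW^{(j)}-R_j\mathbf 1\{M^1=\dots=M^j=0\}.$$
*If $\delta\le1$, then*
$$\mathbb E(W^{(j)})^2\le V^2e^{3\Gamma},\qquad|\Delta_j|\le V(\delta+2\zeta),\qquad\sum_{j=1}^{(k+1)\wedge K}M^j|\Delta_{j-1}|\le V(\delta+2K\zeta).$$

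*Proof.* The variable $H^j$ is an affine combination of $h^j,1,0$, with coefficients $r_j,\ 1-r_j-t_j,\ t_j$. Index these choices by $\omega\in\{*,1,0\}^k$, and let $w(\omega)$ be the product of the chosen coefficients. Then $\sum_\omega|w(\omega)|\le V$. The strings containing a $0$ have total absolute weight at most $V\zeta$.

Let $h^\omega$ and $M^\omega$ keep the coordinates marked $*$ and replace the others by the corresponding entries of $\omega$. Then
$$W^{(j)}=\sum_\omega w(\omega)\Phi(h^\omega_{\le j}).$$
Proposition 3 applies to every $h^\omega$, so Minkowski's inequality gives the first claim. Moreover,
$$\Delta_j=\sum_\omega w(\omega)\Big[\phi(|M^\omega_{\le j}|)-\mathbf 1\{\omega_1=\dots=\omega_j=*,\ M_{\le j}=0\}\Big].$$
Every bracket is at most $2$ in absolute value. If $\omega$ contains no $0$, the bracket equals $\phi(d)-\mathbf 1\{d=0\}$ with $d=|M^\omega_{\le j}|$. By (3), this proves the second claim.

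For such an $\omega$ we also have $M^\omega\ge M_{\le k}$. Hence the counts $|M^\omega_{\le j-1}|$ are distinct as $j$ ranges over the indices with $M^j=1$. By (3), the corresponding absolute brackets sum to at most $\delta$. For any other $\omega$ they sum to at most $2K$. This proves the third claim. ∎

We also use the following observation. Suppose $|\mathbb E[W\mid M,Y]-R\,\mathbf 1\{M=0\}|\le u$ with $R\pi>2u$. Suppose the empirical means of $W$ and $W(Y^k-\mu_k)$ are within $u$ of their expectations. Since $\mathbb E[\mathbf 1\{M=0\}(Y^k-\mu_k)]=0$,
$$|\widehat\mu_k-\mu_k|\le\frac{2u}{R\pi-2u}.\tag{6}$$

**Step 1: notation and calibration.** Set
$$V=4/\eta^2,\qquad u=2V\delta=\varepsilon\eta^2/64,\qquad\tau=\delta\eta/(4K^2).$$
Let $\xi_j=\bar g_j-\mathbb E_1g_j$. By Hoeffding's inequality, $\max_j|\xi_j|\le\gamma\tau$ with probability at least $1-\beta/2$. Condition on such a calibration sample.

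Since $G^j=\xi_j+\gamma_j(1-h_j(T^j))$, the algorithm's $H^j$ has the form in Lemma 9, with
$$r_j=\gamma_j/c_j,\qquad t_j=r_j\xi_j/\gamma_j .$$
Expectations below are over a fresh item, with the fitted constants held fixed. Define
$$\pi_j=\mathbb P(M_{\le j}=0),\qquad\rho_j=1-\pi_j/\pi_{j-1},\qquad x_j=r_j(1-\rho_j),$$
with $\pi_0=1$. Then $1-\rho_j\ge\eta$ and $\sum_j\rho_j\le(1-\eta)/\eta$.

Call batch $j\le K$ *good* if its means of $W^{(j-1)}$ and $W^{(j-1)}G^j$ are within $\gamma\tau$ of their expectations. We claim that, if the first $k$ batches are good, then
$$x_1,\dots,x_k>0,\qquad\sum_{j\le k}|\log x_j|\le\tfrac12 .\tag{7}$$

**Step 2: consequences of (7).** For $j\le k$, we have $R_j\pi_j=x_1\cdots x_j\ge1/2$ and $r_j\le2/\eta$. Thus $\zeta\le2K\tau/\eta=\delta/(2K)$. Since $r+|1-r|\le\max(1,r)^2$ for $r>0$,
$$\prod_{j\le k}\big(r_j+|1-r_j|+2|t_j|\big)\le e^{2\zeta}\prod_{j\le k}\frac{e^{2|\log x_j|}}{(1-\rho_j)^2}\le\frac{e^{1+\delta}}{\eta^2}\le V .$$
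Apply Lemma 9 conditionally on $(M,Y)$. For $j\le k$, it gives
$$\mathbb E(W^{(j)})^2\le V^2e^{3\Gamma},\qquad|\Delta_j|\le u,\qquad\sum_{i=1}^{(k+1)\wedge K}M^i|\Delta_{i-1}|\le u .\tag{8}$$

**Step 3: induction.** Claim (7) is trivial for $k=0$. Assume it for $k-1$, and suppose the first $k$ batches are good. For $j\le k$, put
$$A_j=\mathbb EW^{(j-1)}\ge\tfrac12-u,\qquad D_j=\mathbb E\big[W^{(j-1)}(M^j-\rho_j)\big].$$
By the definition of $\rho_j$, we have $D_j=\mathbb E[\Delta_{j-1}(M^j-\rho_j)]$. So (8) gives
$$\sum_{j\le k}|D_j|\le u+u\sum_j\rho_j\le u/\eta .$$
Conditional independence gives
$$\frac{\mathbb E[W^{(j-1)}G^j]}{A_j}=\xi_j+\gamma_j\Big(1-\rho_j-\frac{D_j}{A_j}\Big).$$
This ratio is at most $2$ in absolute value. On a good batch, its empirical denominator is at least $1/4$, so $c_j$ differs from it by at most $12\gamma\tau$. Therefore
$$|c_j/\gamma_j-(1-\rho_j)|\le4|D_j|+13\tau .$$
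Dividing by $1-\rho_j$ and summing,
$$\sum_{j\le k}|x_j^{-1}-1|\le\frac{4u}{\eta^2}+\frac{13K\tau}\eta\le\frac1{16}+\frac{13\delta}4\le\frac14 .$$
Since $|\log y|\le2|y-1|$ for $|y-1|\le1/2$, claim (7) follows for $k$.

**Step 4: conclusion.** Call the last batch good if its means of $W$ and of every $W(Y^k-\mu_k)$ are within $\gamma\tau$ of their expectations. There are $3K+1$ means in all. Given that the earlier batches are good, (8) and Chebyshev's inequality bound the failure probability of each mean by
$$\frac{V^2e^{3\Gamma}}{\lfloor n/(K+1)\rfloor\gamma^2\tau^2}.$$
For large enough $C$, the total is at most $\beta/2$. When all batches are good, (6) applies with $R\pi\ge1/2$, because $\gamma\tau\le u$. It gives error at most $\varepsilon$ for every model. ∎

### A.4 Proofs of Theorem 5 and Corollary 6

**Upper bound.** Choose $h$ whose objective in (4) is at most $2\Lambda$. Take $\delta=\varepsilon/8$, so that $L\le7\ell$. By Proposition 3, the weight has conditional mean within $\delta$ of $\mathbf 1\{M=0\}$ and second moment at most $e^{42\Lambda}$. Chebyshev's inequality and (6) show that $n=O(e^{42\Lambda}/\varepsilon^2)$ suffices. This is $e^{O(\Lambda)}$, since $\Lambda\ge\ell$. The average weight estimates $\mathbb P(M=0)$ at the same cost.

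**Lower bound.** Let $N=\lfloor\min\{\Lambda,\sqrt{K\ell}\}/1290\rfloor$.

If $N<\ell$, it suffices to prove $n^*\ge1/\varepsilon$. Make every item pure, and let $Y^1$ be Bernoulli with mean $1/2$ or $1/2+3\varepsilon$. A successful estimator forces total variation at least $4/5$ between the two samples. Pinsker's inequality bounds that distance by $\sqrt{18n\varepsilon^2}$, which gives the claim.

Now suppose $N\ge\ell$. Define
$$B=\frac{25N^2}{K\ell}\le\frac12,\qquad P_q=(1-q)P_0+qP_1,\qquad\psi=\frac{d(P_1-P_0)}{dP_B},\qquad I=\int\psi^2dP_B .$$

*Step 1: $KIB^2\le N/25$.* The function $h=(\psi-\mathbb E_0\psi)/I$ is feasible in (4). Under $P_B$, it has mean $B$ and variance $1/I$. The law of total variance gives $1/I\ge B(1-B)\ge B^2$. Hence
$$(1-B)\mathbb E_0h^2+B\,\mathbb E_1h^2\le2/I,$$
and consequently
$$\Lambda\le\frac{2\ell}{IB}+\Big(\frac{4K\ell^2}I\Big)^{1/3}.$$
If $KIB^2>N/25$, the right side is below $1250N+40N$. This contradicts the choice of $N$.

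*Step 2: two priors.* No polynomial $p$ of degree at most $N$ approximates $(1-q)^K$ within $10\varepsilon$ on $[0,B]$. Indeed, such a polynomial would satisfy $|p|\le11\varepsilon$ on $[\ell/K,B]$. Put
$$y=\sqrt{\ell/(KB)}=\ell/(5N)\le1/5 .$$
Chebyshev's bound on the growth of a polynomial outside an interval would give
$$1-10\varepsilon\le p(0)\le11\varepsilon\Big(\frac{1+y}{1-y}\Big)^N\le11\varepsilon e^{\ell/2}=11\sqrt\varepsilon .$$
This is false for $\varepsilon\le10^{-3}$.

By Hahn–Banach duality, some signed measure on $[0,B]$ of total variation norm one annihilates these polynomials and integrates $(1-q)^K$ to more than $10\varepsilon$. Double its negative and positive parts to obtain probability measures $\lambda_0,\lambda_1$. Their first $N$ moments agree, and
$$u_j=\int(1-q)^K\,d\lambda_j(q)\qquad\text{satisfy}\qquad u_1-u_0>20\varepsilon .$$

*Step 3: two populations.* With probability $1/2$, let an item be pure with all outcomes $0$. Otherwise, let all outcomes be $1$, draw $q\sim\lambda_j$, and draw the $M^k$ independently from $\mathrm{Bernoulli}(q)$. Then $\pi\ge1/2$ and $\mu_1=u_j/(1+u_j)$. The two values of $\mu_1$ differ by more than $5\varepsilon$.

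Relative to $P_B^{\otimes K}$, the density of $P_q^{\otimes K}$ is
$$\prod_k\{1+(q-B)\psi(T^k)\}.$$
The products $\prod_{k\in A}\psi(T^k)$ are orthogonal, with squared norms $I^{|A|}$. By moment matching, the two mixture densities have squared $L^2$ distance at most
$$\sum_{d>N}\binom KdI^dB^{2d}\le\sum_{d>N}\frac{(N/25)^d}{d!}\le\sum_{d>N}(e/25)^d\le e^{-2N}.$$
The laws of one observation are therefore within $e^{-N}/4$ in total variation. A successful estimator needs $ne^{-N}/4\ge4/5$, so $n^*\ge e^N$.

For estimating $\mathbb P(M=0)$, use the same populations when $N\ge\ell$. When $N<\ell$, let $M$ be all zeros with probability $1/2$ or $1/2+3\varepsilon$, and all ones otherwise. ∎

**Proof of Corollary 6.** (1) Cauchy–Schwarz gives $\mathbb E_0h^2\ge1/\chi^2(P_1\|P_0)$ for every feasible $h$. Any fixed bounded feasible $h$ gives the matching upper bound.

(2) Express the score as its false-positive rate $U$. It is uniform under $P_0$ and has density $\nu U^{\nu-1}$ under $P_1$. Let $t=K^{-1/(1+\nu)}$. The choice $h=(\mathbf 1\{U\le t\}-t)/(t^\nu-t)$ has
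$$\mathbb E_0h^2=O(t^{1-2\nu}),\qquad\mathbb E_1h^2=O(t^{-\nu}).$$
Conversely, split $\mathbb E_1h=1$ at $U=t$ and apply Cauchy–Schwarz to each part:
$$1\le\sqrt{t^\nu\,\mathbb E_1h^2}+\sqrt{\frac{\nu^2t^{2\nu-1}}{1-2\nu}\,\mathbb E_0h^2}.$$
One of these terms is at least $1/2$. Since $Kt^{1-2\nu}=t^{-3\nu}$, we obtain $\Lambda=\Theta(t^{-\nu})$.

(3) If $P_0(E)=0<P_1(E)$, take $h=\mathbf 1_E/P_1(E)$. Otherwise $P_1\ll P_0$. A bounded $\Lambda$ would then give feasible functions tending to zero in $L^2(P_0)$ and bounded in $L^2(P_1)$. They would tend to zero in $P_1$-probability and be uniformly integrable. This contradicts $\mathbb E_1h=1$. ∎

### A.5 Proof of Theorem 7

**Upper bound.** Put $K'=2+\lfloor4\log(1/\eta)/\varepsilon\rfloor$. For any $J$ with $|J|\le K'$ and any $k$, apply Theorem 4 to the scores in $J$ and the outcome $Y^k$. This estimates $\mu_k(J)$ within $\varepsilon/8$ with probability at least $3/4$. For $J=\emptyset$, use the sample mean. One run needs at most $\exp(C\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon))$ candidates and calibration items.

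Split the data into $O(K'\log(2K/\beta))$ groups and take the median across groups. Independence across groups is needed only for each model's calibration means and for the candidates, as follows. First take the calibration groups large enough that, for each model, all but a fraction $1/(16K')$ of its groups satisfy the bound in Step 1 of Appendix A.3, with probability at least $1-\beta/(2K)$. Hoeffding's inequality achieves this at a cost polynomial in $K'$, after enlarging the number of groups by such a factor. Then, for every $J$, at least $15/16$ of the groups have good calibration. Conditionally on the calibration data, runs in those groups succeed independently, each with probability at least $7/8$.

There are at most $K(K+1)^{K'}$ pairs $(k,J)$. By Hoeffding's inequality and a union bound, all the medians $\widehat\mu_k(J)$ are accurate to $\varepsilon/8$ with probability at least $1-\beta$. We compute only those that the following iteration needs.

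Start with $J=\emptyset$. While some $k,l$ satisfy
$$\big|\widehat\mu_k(J)-\widehat\mu_k(J\cup\{k,l\})\big|>3\varepsilon/4,$$
add $k$ and $l$ to $J$. Abort if $|J|>K'-2$.

On the accuracy event, each addition has a true discrepancy above $\varepsilon/2$. Because $Y^k\in[0,1]$,
$$\big|\mu_k(J)-\mu_k(J\cup\{k,l\})\big|\le1-\mathbb P(\mathcal B_{J\cup\{k,l\}}\mid\mathcal B_J).$$
Each addition therefore multiplies $\mathbb P(\mathcal B_J)$ by at most $1-\varepsilon/2$. This probability never falls below $\eta$. So there are at most $2\log(1/\eta)/\varepsilon$ additions, and the procedure does not abort. At termination, every true discrepancy is at most $\varepsilon$.

**Lower bound.** Use the two populations of Appendix A.4, with accuracy $10^{-3}$ and $K_0=\lfloor1/(5000\varepsilon)\rfloor$ models. Let the remaining models be uncontaminated, with the same outcomes. For small $\varepsilon$, the case $N\ge\ell$ applies and $N\ge c\varepsilon^{-1/3}$.

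Let $t=|J\cap\{1,\dots,K_0\}|$ and $u(t)=\int(1-q)^t\,d\lambda_j(q)$. Every model has
$$\mu_k(J)=\frac{u(t)}{1+u(t)} .$$
If $\mathcal B_J$ is $\varepsilon$-fair and $t<K_0$, then $u(t)-u(t+1)\le4\varepsilon$. These differences decrease with $t$, so $|\mu_1(J)-\mu_1|\le4\varepsilon K_0$. The same bound is trivial when $t=K_0$. A solution therefore estimates $\mu_1$ within $5\varepsilon K_0\le10^{-3}$, which requires $n\ge e^N$. ∎

### A.6 Proof of Theorem 8

Fix a model $k$ and another model $k'$. For $j=0,1$, let $\mathbb E^{(j)}$ denote expectation over the shared non-members and the shared members, respectively. Let $\Pi_j$ be the diagonal matrix of their type probabilities. By conditional independence,
$$\varrho_j(v):=\mathbb E^{(j)}\big[f(T^{k'})\{v^\top f(T^k)-j\}\big]=F_j^{k'}\Pi_j\big\{(F_j^k)^\top v-j\mathbf 1\big\}.$$
Stack these two vectors into $\varrho(v)$. For every type and membership status, the conditional mean of $v^\top f(T^k)$ is then within $\kappa^{-2}\|\varrho(v)\|$ of $M^k$. The singular value condition gives a zero of $\varrho$ in the ball $\|v\|\le D:=\sqrt Q/\kappa$.

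Let $\widehat v_k$ minimize the empirical norm $\|\widehat\varrho(v)\|$ over this ball, and put $e_k=\sup_{\|v\|\le D}\|\widehat\varrho(v)-\varrho(v)\|$. Then
$$\|\varrho(\widehat v_k)\|\le2e_k,\qquad\mathbb Ee_k^2\le2(D+1)^2/m,$$
where the second bound uses $\|f\|\le1$.

Take $\delta=\varepsilon\eta/24$ and $H^k=\widehat v_k^\top f(T^k)$. By Markov's inequality and a union bound, all conditional biases are at most $\delta/K$ with probability at least $1-\beta/2$.

Condition on such calibration data and on $(Z,M,Y)$. Apply Lemma 9 with $r_k=1$, with $-t_k$ equal to the bias of $H^k$, and with $h^k=H^k+t_k$. We may take $a=b=(D+1)^2$ and $V=2$, and we have $\zeta\le\delta$. Hence $W=\Phi(H)$ has conditional mean within $6\delta$ of $\mathbf 1\{M=0\}$ and second moment at most $4e^{3\Gamma}$. Chebyshev's inequality for $K+1$ means, followed by (6) with $R=1$ and $u=\varepsilon\eta/4$, proves the first claim.

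For the second claim, use this estimator on each set $J$ in Appendix A.5. The calibration items are now i.i.d. vectors, so runs on disjoint groups are independent. The median bound applies directly, and the iteration is unchanged. ∎
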